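# Nearly Tight Risk Bounds in Every Dimension for Model Averaging with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is gained by averaging, once, the models of $K$ nodes that each minimize the empirical risk on $n$ independent samples from a common distribution. For convex 1-Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$, we show that the worst-case expected excess risk of the average is

$$\frac1{\sqrt n}+\min\left\{\frac d{nK},\ \frac1K\sqrt{\frac dn},\ \frac1{\sqrt K}\right\}$$

up to a factor $O(\log(3K))$. The lower bound holds even when the empirical risk minimizers are unique. We also give upper bounds in terms of the mutual information between each node's data and its model. If each node's minimizer is described by $B$ bits and $d\ge KB$, the same formula holds up to constant factors with $KB$ in place of $d$. In that case the worst-case expected generalization error is, up to constant factors, that quantity divided by $K$.

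## I. Introduction

A trained model is ultimately judged by its loss on fresh data. Two quantities are commonly used to assess this loss. The generalization error compares it with the loss on the training set, and the excess risk compares it with the loss of the best available model. When the data is spread over a network, one would like to know how each quantity improves as nodes are added.

Mutual information between a dataset and a trained model controls generalization error [2]–[4]. Barnes, Dytso, and Poor [1] developed such bounds for $K$ nodes that train separately on $n$ samples each and then average their models. They obtained an $O(1/K)$ dependence for location models with Bregman losses, in terms of the information at each node. They also obtained it for Lipschitz losses, without an information term. For convex losses with empirical risk minimization (ERM) at each node, their Theorem 3 bounds the generalization error of the average by the mean of the local generalization errors. They point out that this last bound shows no benefit from the $nK$ samples in the network.

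A factor of $1/K$ in the generalization error does not by itself establish such a benefit. Suppose the server keeps one node's model, chosen at random, and discards the others. This divides the expected generalization error by $K$ for every loss, and leaves the expected population risk unchanged. We therefore ask how far both quantities can be reduced in the setting of [1, Theorem 3], when the loss is also Lipschitz.

Subsequent work has refined the bounds of [1] using rate-distortion theory [5], conditional mutual information [6], and smoothness together with strong convexity [7]. The classical risk analysis of averaging also assumes smoothness and curvature [8], and it is known that averaging cannot remove the bias of the local models [9].

For general convex Lipschitz losses, a single ERM can fail in high dimension [10], [11], even when it is unique [10], [13]. Feldman's lower bound [11] and the upper bound of Carmon, Livni, and Yehudayoff [12] show that its worst-case excess risk is $n^{-1/2}+\min\{d/n,1\}$ up to logarithms. Jensen's inequality transfers the upper bound to the average. To our knowledge, this is the best published excess risk guarantee for averaged ERMs in this class, and it does not improve with $K$.

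We determine the dependence on $K$. Define

$$\Phi(J)=\min\left\{\frac J{nK},\ \frac1K\sqrt{\frac Jn},\ \frac1{\sqrt K}\right\},\qquad 0\le J\le\infty .$$

For convex 1-Lipschitz losses on the Euclidean unit ball, we prove that the worst-case expected excess risk of averaged ERMs is $n^{-1/2}+\Phi(d)$, up to a factor $O(\log(3K))$. The dimension dependent terms of the worst-case rates compare as follows, ignoring logarithms.

| Dimension | One node | ERM on all $nK$ samples | Average of $K$ ERMs |
|---|---|---|---|
| $d\le n$ | $d/n$ | $d/(nK)$ | $d/(nK)$ |
| $n\le d\le nK$ | $1$ | $d/(nK)$ | $\sqrt{d/n}/K$ |
| $d\ge nK$ | $1$ | $1$ | $1/\sqrt K$ |

In this term, averaging matches pooling the data when $d\le n$ and improves on it when $d\gg n$. The price is that the other term stays at $n^{-1/2}$, whereas pooling reduces it to $(nK)^{-1/2}$. The upper bound in the last row is elementary, and most of the work concerns the first two rows.

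The same function describes information constraints. For averaged ERMs in the same class, let $J$ be the sum over nodes of the mutual information between dataset and model. We bound the expected excess risk by $O(n^{-1/2}+\Phi(J))$, and the expected generalization error by $1/K$ times this. Both bounds are tight up to constants for $B$-bit ERMs when $d\ge KB$.

The main idea for the dimension bound is to evaluate each local model on the tangent planes of the loss at the average. Once the point of tangency is fixed, this is a linear problem, and its complexity does not depend on $d$. All nodes share that point, so the cost of describing it is spread over $nK$ samples.

### A. Technical Preliminaries

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $\pi$. The letter $Z$ always denotes a further sample that is independent of everything else. For a loss $\ell$ and a model $w\in\mathcal W$, set

$$L(w)=\mathbb E\,\ell(w,Z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad L^*=\min_{w\in\mathcal W}L(w).$$

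Norms are Euclidean, logarithms are natural, and $x_+=\max\{x,0\}$. The letters $C,c$ without subscripts denote positive universal constants.

**Assumption 1.** The set $\mathcal W$ is a nonempty closed convex subset of the unit ball of $\mathbb R^d$. The loss $\ell(w,z)$ is integrable in $z$, and is convex and 1-Lipschitz in $w$.

We fix a measurable subgradient $g(w,z)$ of $\ell$ with $\|g\|\le1$. By a volume comparison, $\mathcal W$ contains a $\delta$-net with at most $(1+2/\delta)^d$ points.

We need three tools, each a version of a known result. The first is an instance of the individual sample bound of [4].

**Theorem 1.** Let $T$ be jointly distributed with $S$, let $f$ be bounded, and let $\lambda>0$ satisfy $\lambda f\ge-1$. Then

$$\mathbb Ef(T,Z)-\frac1n\sum_i\mathbb Ef(T,Z_i)\le\lambda\,\mathbb E[f(T,Z)^2]+\frac{I(T;S)}{\lambda n}.\tag{1}$$

In particular, if $0\le f\le\tau$, then

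$$\mathbb Ef(T,Z)\le\frac2n\sum_i\mathbb Ef(T,Z_i)+\frac{4\tau I(T;S)}n.\tag{2}$$

*Proof.* The Donsker–Varadhan inequality gives

$$-\lambda\mathbb Ef(T,Z_i)\le I(T;Z_i)+\log\mathbb Ee^{-\lambda f(T,Z)}.$$

Use $e^x\le1+x+x^2$ for $x\le1$, average over $i$, and use $\sum_iI(T;Z_i)\le I(T;S)$. This proves (1). Taking $\lambda=1/(2\tau)$ gives (2). ∎

The second tool is a form of Maurey's convex infimum convolution inequality [14].

**Lemma 1.** Let $\sigma$ be uniform on $\{-1,1\}^n$ and let $A\subset\mathbb R\times\mathbb R^n$ be nonempty and bounded. Then

$$\log\mathbb E\exp\sup_{(a,u)\in A}\big(a+\langle\sigma,u\rangle-\|u\|^2\big)\le\mathbb E\sup_{(a,u)\in A}\big(a+\langle\sigma,u\rangle\big).$$

*Proof.* By approximation we may take $A$ finite. For $n=1$, put $M_\pm=\max_A(a\pm u-u^2)$ and $N_\pm=\max_A(a\pm u)$. By symmetry assume $M_+\ge M_-$, and let $(a,u)$ attain $M_+$. Then $M_+-M_-\le2u$, $N_+\ge M_++u^2$, and $N_-\ge M_-$. The left side is therefore

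$$\frac{M_++M_-}2+\log\cosh\frac{M_+-M_-}2\le\frac{M_++M_-+u^2}2\le\frac{N_++N_-}2.$$

For $n>1$, condition on $\sigma_1,\dots,\sigma_{n-1}$ and apply this case to $\sigma_n$. The resulting exponent is an average of two suprema. By convexity of $\|\cdot\|^2$, it is at most the exponent on the left side of the lemma for the set

$$\left\{\left(\frac{a+u_n+a'-u'_n}2,\ \frac{u_{1:n-1}+u'_{1:n-1}}2\right):(a,u),(a',u')\in A\right\}.$$

The right side for this set equals the right side for $A$, so the claim follows by induction. ∎

The third tool comes from the PAC-Bayesian proof of margin bounds [15].

**Lemma 2.** Let $X_1,\dots,X_K$ be independent vectors in a Euclidean unit ball, and let $(X'_k)$ be an independent copy. Let $\beta$ be a function of $(X_k)$ with $\|\beta\|\le4$. For $0<\tau\le4$,

$$\sum_k\mathbb E(\langle\beta,X_k\rangle-\tau)_+\le8\sum_k\mathbb E\langle\beta,X_k'\rangle_++8+\frac{128\log(2K)}\tau .$$

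*Proof.* Fix $\gamma>0$ and put $s^2=\gamma^2/(8\log(2K))$. For a fixed vector $u$, define

$$H(u)=\sum_k\big(\mathbf 1\{\langle u,X_k\rangle>\gamma\}-2\,\mathbb P(\langle u,X_k'\rangle>\gamma)\big).$$

Independence and $e-1<2$ give $\mathbb Ee^{H(u)}\le1$. Apply Donsker–Varadhan to $\mathcal N(\beta,s^2I)$ and $\mathcal N(0,s^2I)$, and then Jensen's inequality, to get

$$\mathbb E\int H\,d\mathcal N(\beta,s^2I)\le\frac{16}{2s^2}=\frac{64\log(2K)}{\gamma^2}.$$

Let $u\sim\mathcal N(\beta,s^2I)$ and $\|x\|\le1$. The event $\langle u,x\rangle>\gamma$ has probability at least $1/2$ if $\langle\beta,x\rangle>\gamma$. It has probability at most $1/(2K)$ if $\langle\beta,x\rangle\le\gamma/2$. Hence

$$\sum_k\mathbb P(\langle\beta,X_k\rangle>\gamma)\le4\sum_k\mathbb P(\langle\beta,X'_k\rangle>\gamma/2)+2+\frac{128\log(2K)}{\gamma^2}.$$

Integrating over $\gamma\in[\tau,4]$ proves the lemma. ∎

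## II. Model Averaging with Convex Losses

We use the setting of [1]. Node $k$ holds $S_k=(Z_{1,k},\dots,Z_{n,k})$, and all $nK$ samples are i.i.d. from $\pi$. It computes $W_k=\mathcal A_k(S_k)\in\mathcal W$. The algorithms may differ between nodes and may use independent randomness. The final model is $\widehat W=\frac1K\sum_kW_k$. Its expected excess risk and expected generalization error are

$$\mathcal E=\mathbb EL(\widehat W)-L^*,\qquad\Delta=\mathbb E\Big[L(\widehat W)-\frac1K\sum_kL_{S_k}(\widehat W)\Big].$$

Our upper bounds allow inexact training, as measured by

$$\widehat L=\frac1K\sum_k\mathbb EL_{S_k}(W_k),\qquad\eta=(\widehat L-L^*)_+ .$$

If every $W_k$ minimizes $L_{S_k}$ over $\mathcal W$, then $\eta=0$. Assumption 1 is in force throughout this section.

Following [12], we split the loss into an affine part and a nonnegative Bregman remainder. We center this splitting at the mean of the aggregate. Put $m_k=\mathbb EW_k$, $m=\mathbb E\widehat W$, and

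$$D(w,z)=\ell(w,z)-\ell(m,z)-\langle g(m,z),w-m\rangle .$$

The function $D(\cdot,z)$ is convex and 2-Lipschitz, takes values in $[0,4]$, and vanishes at $m$. Define

$$r=\mathbb ED(\widehat W,Z),\qquad\hat r=\frac1{nK}\sum_{i,k}\mathbb ED(W_k,Z_{i,k}).$$

**Lemma 3.** We have $\mathcal E=L(m)-L^*+r$ and $r\le1/\sqrt K$. Moreover,

$$L(m)+\hat r\le\widehat L+1/\sqrt n.\tag{3}$$

In particular, both $L(m)-L^*$ and $\hat r$ lie in $[0,\eta+1/\sqrt n]$.

*Proof.* Since $\mathbb E\widehat W=m$ and the nodes are independent,

$$r=\mathbb EL(\widehat W)-L(m)\le\mathbb E\|\widehat W-m\|\le1/\sqrt K.$$

Let $g_k=\frac1n\sum_ig(m,Z_{i,k})$ and $\bar g=\mathbb Eg(m,Z)$. Using $\sum_k(m_k-m)=0$, we obtain

$$\hat r=\widehat L-L(m)-\frac1K\sum_k\mathbb E\langle g_k-\bar g,W_k-m_k\rangle .$$

Here $\mathbb E\|g_k-\bar g\|^2\le1/n$ and $\mathbb E\|W_k-m_k\|^2\le1$, so Cauchy–Schwarz gives (3). ∎

For ERMs, the two steps in the proof of [1, Theorem 3] place $\mathbb EL(\widehat W)-\widehat L$ between $\Delta$ and the mean local generalization error. By (3), this intermediate quantity lies in $[\mathcal E,\mathcal E+1/\sqrt n]$. Our upper and lower bounds on $\mathcal E$ therefore also show how much is lost in the Jensen step of that proof.

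It remains to bound $r$. Let $b(v,z)=g(v,z)-g(m,z)$, and consider the tangent plane

$$\varphi_{v,z}(w)=D(v,z)+\langle b(v,z),w-v\rangle\le D(w,z).$$

Its slope has norm at most 2. Since $\varphi_{v,z}(v)\ge0\ge\varphi_{v,z}(m)$, its constant term lies in $[-2,2]$. We can thus write

$$\varphi_{v,z}(w)=\langle\beta_{v,z},x(w)\rangle,\qquad x(w)=(w,1)/\sqrt2,\qquad\|\beta_{v,z}\|\le4.\tag{4}$$

Let $(S_k',W_k')_{k\le K}$ be an independent copy of the whole system.

**Lemma 4 (Tangent Planes).** Let $V\in\mathcal W$ be any function of $W_1,\dots,W_K$. Then

$$\frac1K\sum_k\mathbb E\,\varphi_{V,Z}(W'_k)_+\le3\hat r+\frac8{\sqrt n}.\tag{5}$$

If $V$ takes at most $M$ values, then for every $\tau>0$,

$$\frac1K\sum_k\mathbb E\min\{\varphi_{V,Z}(W_k)_+,\tau\}\le3\hat r+\frac8{\sqrt n}+\frac{8\tau\log M}{nK}.\tag{6}$$

*Proof.* Fix $v$. Let $f_w(z)=\min\{\varphi_{v,z}(w)_+,\tau\}$, $\theta=1/(8\tau)$, and

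$$U_k(v)=\sup_{w\in\mathcal W}\sum_{i=1}^n\big(\mathbb Ef_w(Z)-3f_w(Z_{i,k})\big).$$

We symmetrize while retaining a negative offset, as in [16]. Dropping the index $k$ from the samples and using independent random signs $\sigma_i$,

$$\begin{aligned}
\mathbb Ee^{\theta U_k(v)}&\le\mathbb E\exp\Big(\theta\sup_w\sum_i\big[(2\sigma_i-1)f_w(Z_i')+(-2\sigma_i-1)f_w(Z_i)\big]\Big)\\
&\le\mathbb E\exp\Big(2\theta\sup_w\sum_i(2\sigma_i-1)f_w(Z_i)\Big)\\
&\le\mathbb E\exp\Big(4\theta\,\mathbb E_\sigma\sup_w\sum_i\sigma_if_w(Z_i)\Big)\\
&\le e^{8\theta\sqrt n}.
\end{aligned}$$

The first line uses Jensen's inequality and exchanges $Z_i$ with $Z_i'$ when $\sigma_i=-1$. The second uses Cauchy–Schwarz. For the third, put $u_i=4\theta f_w(Z_i)\in[0,1/2]$. Each summand in the exponent is $\sigma_iu_i-u_i/2\le\sigma_iu_i-u_i^2$, so Lemma 1 applies. For the last line, $f_w(Z_i)$ is a 1-Lipschitz function of $\langle b(v,Z_i),w\rangle$. Applying 1-Lipschitz maps coordinatewise does not increase a Rademacher average [17, Lemma 26.9]. The inner expectation is thus at most $\mathbb E_\sigma\|\sum_i\sigma_ib(v,Z_i)\|\le2\sqrt n$.

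For fixed $v$, the variables $U_k(v)$ are independent. Taking the maximum over the $M$ possible values of $V$ gives

$$\mathbb E\max_v\sum_kU_k(v)\le\frac1\theta\log\big(Me^{8\theta K\sqrt n}\big)=8K\sqrt n+8\tau\log M.$$

Choose $v=V$, take $w=W_k$ in the $k$th term, and use $f_w(z)\le D(w,z)$ on the training samples. Dividing by $nK$ proves (6).

For (5), take $\tau=4$, so that the truncation has no effect. Jensen's inequality gives $\mathbb EU_k(v)\le8\sqrt n$ for every $v$. Apply this to the copied system conditionally on $V$, which is independent of that system. ∎

### A. Dimension Dependent Bounds

The first main bound places no constraint on the information that the nodes send.

**Theorem 2 (Excess Risk in Dimension $d$).** Under Assumption 1,

$$\mathcal E\le C\left(\eta+\frac1{\sqrt n}+\log(3K)\,\Phi(d)\right).$$

*Proof.* By Lemma 3, it suffices to bound $r$, and the case $d\ge nK$ is already covered. Let $V$ be a nearest point to $\widehat W$ in a $\delta$-net of $\mathcal W$. Since $\varphi_{V,z}$ is affine,

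$$D(\widehat W,z)\le\varphi_{V,z}(\widehat W)+4\delta=\frac1K\sum_k\varphi_{V,z}(W_k)+4\delta.\tag{7}$$

Suppose first that $n\le d<nK$. Take $\delta=1/K$ and $\tau=\sqrt{n/d}$, and use

$$\varphi\le\min\{\varphi_+,\tau\}+(\varphi-\tau)_+.$$

Bound the first part by (6). For the second, condition on $Z$, apply Lemma 2 to the representation (4), and then use (5). This gives

$$r\le9\Big(3\hat r+\frac8{\sqrt n}\Big)+\frac{12}K+\frac{8\tau d\log(3K)}{nK}+\frac{128\log(2K)}{K\tau}.$$

The last three terms sum to at most $148\log(3K)\sqrt{d/n}/K$, as required.

Now suppose that $d<n$, and take $\delta=1/K^2$. By (7) and (6) with $\tau=4$,

$$\mathbb E\big(D(\widehat W,Z)-4/K^2\big)_+\le3\hat r+\frac8{\sqrt n}+\frac{32d\log(3K^2)}{nK}.\tag{8}$$

For the remaining part, convexity and nonnegativity of $D$ give

$$\min\{D(\widehat W,z),4/K^2\}\le\frac1K\sum_k\min\{D(W_k,z),4/K\}.$$

Given $0<\gamma\le4$, round $W_k$ to a point $T$ in a $(\gamma/8)$-net. This changes $D$ by at most $\gamma/4$, and $I(T;S_k)\le d\log(20/\gamma)$. Applying (2) to $\mathbf 1\{D(T,z)>3\gamma/4\}$ yields

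$$\mathbb P(D(W_k,Z)>\gamma)\le\frac2n\sum_i\mathbb P\big(D(W_k,Z_{i,k})>\gamma/2\big)+\frac{4d\log(20/\gamma)}n.$$

Integrate over $0<\gamma\le4/K$ and average over $k$ to obtain

$$\mathbb E\min\{D(\widehat W,Z),4/K^2\}\le4\hat r+\frac{16d\log(5eK)}{nK}.\tag{9}$$

Adding (8) and (9) completes the proof. ∎

### B. Information Theoretic Bounds

We now replace the dimension by the information sent by the nodes,

$$J=\sum_{k=1}^KI(W_k;S_k).$$

In this case no logarithmic factor is needed.

**Theorem 3 (Excess Risk and Information).** Under Assumption 1,

$$\mathcal E\le C\left(\eta+\frac1{\sqrt n}+\Phi(J)\right).$$

*Proof.* Lemma 3 supplies the third term of $\Phi$, so assume $J<\infty$. For $\tau>0$, inequality (2) gives

$$t_\tau:=\frac1K\sum_k\mathbb E\min\{D(W_k,Z),\tau\}\le2\hat r+\frac{4\tau J}{nK}.$$

By convexity $r\le t_4$, and hence

$$r\le2\hat r+\frac{16J}{nK}.\tag{10}$$

This supplies the first term of $\Phi$, and also settles the case $J=0$.

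For the second term, fix $Z=z$ and let $\alpha_k=\mathbf 1\{D(W_k,z)>\tau\}$. Write $\varphi=\varphi_{\widehat W,z}$ and $\beta=\beta_{\widehat W,z}$. Then

$$KD(\widehat W,z)=\sum_k\varphi(W_k)\le\sum_k\min\{D(W_k,z),\tau\}+\Big\langle\beta,\sum_k\alpha_kx(W_k)\Big\rangle .$$

The vectors $\alpha_kx(W_k)$ are independent. Their means $\mu_k$ satisfy

$$\langle\beta,\mu_k\rangle\le\mathbb E\big[\varphi(W_k')_+\mid\widehat W\big],\qquad\mathbb E\Big\|\sum_k\big(\alpha_kx(W_k)-\mu_k\big)\Big\|^2\le\sum_k\mathbb E\alpha_k.$$

After averaging over $z$, the last sum is at most $Kt_\tau/\tau$. Therefore (5) and $\|\beta\|\le4$ give

$$\begin{aligned}
r&\le t_\tau+3\hat r+\frac8{\sqrt n}+4\sqrt{\frac{t_\tau}{K\tau}}\\
&\le7\hat r+\frac8{\sqrt n}+\frac{8\tau J}{nK}+\frac4{K\tau},
\end{aligned}$$

where the second line uses $4\sqrt{xy}\le x+4y$. Take $\tau=\sqrt{n/J}$ and apply Lemma 3. ∎

We next treat the generalization error. For functions $F,f$ of $(w,z)$, define

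$$\begin{aligned}
\operatorname{gen}(F)&=\mathbb EF(\widehat W,Z)-\frac1{nK}\sum_{i,k}\mathbb EF(\widehat W,Z_{i,k}),\\
G_k(f)&=\mathbb Ef(W_k,Z)-\frac1n\sum_i\mathbb Ef(W_k,Z_{i,k}).
\end{aligned}$$

Let $F_k(w,z)=\mathbb E[F(\widehat W,z)\mid W_k=w]$. The other nodes are independent of $(S_k,W_k)$, so

$$K\operatorname{gen}(F)=\sum_kG_k(F_k).\tag{11}$$

The functional $G_k$ is linear and vanishes on functions of $z$ alone. If $\|h(z)\|\le\Lambda$, then Cauchy–Schwarz, as in Lemma 3, gives

$$G_k\big(\langle h(z),w-m_k\rangle\big)\le\Lambda/\sqrt n.\tag{12}$$

**Lemma 5.** Suppose $J<\infty$. Let $F$ be convex in $w$, with a subgradient $h$ satisfying $\|h\|\le\Lambda$. Put $\rho^2=\mathbb E\|h(\widehat W,Z)\|^2$. Then

$$K\operatorname{gen}(F)\le\frac\Lambda{\sqrt n}+\frac\rho K\min\big\{6\sqrt{J/n},\sqrt K\big\}.$$

*Proof.* Fix $z$ and omit it from the notation. Put

$$\bar h=\mathbb Eh(\widehat W),\qquad h_k=\mathbb E[h(\widehat W)\mid W_k]-\bar h,\qquad c_k=\mathbb E\langle h_k,W_k-m_k\rangle .$$

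The $h_k$ are projections of $h(\widehat W)$ onto mutually orthogonal subspaces of $L^2$. Thus $\sum_k\mathbb E\|h_k\|^2\le\mathbb E\|h(\widehat W)\|^2$. Also $c_k^2\le\mathbb E\|h_k\|^2$.

Let $\widehat W^{(k)}$ be the average with $W_k$ replaced by $W'_k$. Convexity gives

$$\langle h(\widehat W^{(k)}),W_k-W_k'\rangle\le K\big(F(\widehat W)-F(\widehat W^{(k)})\big)\le\langle h(\widehat W),W_k-W'_k\rangle .$$

Define

$$f_k(w)=K\big(F_k(w)-\mathbb EF(\widehat W)\big)-\langle\bar h,w-m_k\rangle+c_k.$$

Conditioning the convexity inequalities on $W_k$ shows that

$$0\le f_k(W_k)\le\langle h_k,W_k-m_k\rangle+c_k.$$

We have $\mathbb Ef_k=c_k$. Since $\|W_k-m_k\|\le2$, we also have $\mathbb Ef_k^2\le4\mathbb E\|h_k\|^2+3c_k^2\le7\mathbb E\|h_k\|^2$.

Now average over $z$. Nonnegativity of $f_k$ gives $\sum_kG_k(f_k)\le\sum_k\mathbb Ec_k(Z)\le\rho\sqrt K$. Inequality (1) gives

$$\sum_kG_k(f_k)\le\inf_{\lambda>0}\Big(7\lambda\rho^2+\frac J{\lambda n}\Big)\le6\rho\sqrt{J/n}.$$

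Finally, (11) and (12) give $K\operatorname{gen}(F)\le\Lambda/\sqrt n+\frac1K\sum_kG_k(f_k)$. ∎

**Theorem 4 (Generalization Error and Information).** Under Assumption 1,

$$\Delta\le\frac CK\left(\eta+\frac1{\sqrt n}+\Phi(J)\right).$$

*Proof.* Lemma 5 with $F=\ell$ supplies the second and third terms of $\Phi$. Its bound with $\sqrt K$ did not use $J$, so it also covers $J=\infty$. For the first term, write

$$\ell=(\ell-D)+\min\{D,1/K\}+(D-1/K)_+ .$$

The first summand is affine in $w$. By (11) and (12), it contributes at most $1/\sqrt n$ to $K\Delta$.

For $F=\min\{D,1/K\}$, put $f_k(w,z)=F_k(w,z)-\mathbb EF(\widehat W,z)$. Then $|f_k|\le1/K$, and orthogonality gives

$$\sum_k\mathbb E[f_k(W_k,Z)^2]\le\mathbb E[F(\widehat W,Z)^2]\le r/K.$$

By (11) and (1) with $\lambda=K$, this summand contributes at most $r+J/(nK)$.

The last summand is convex, with subgradient $b(w,z)\mathbf 1\{D(w,z)>1/K\}$. Markov's inequality gives $\rho^2\le4Kr$. By Lemma 5, its contribution is at most $2/\sqrt n+12\sqrt{rJ/(nK)}$. Altogether,

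$$K\Delta\le\frac3{\sqrt n}+7r+\frac{7J}{nK}.$$

Inequality (10) and Lemma 3 finish the proof. ∎

## III. Lower Bounds

We now show that each regime of $\Phi$ occurs. The main example places $K$ homogeneous versions of Feldman's construction [11] in orthogonal blocks. It combines their losses with a Euclidean norm, as the example of [10] does for single coordinates. To make the minimizers unique, we encode the dataset in an auxiliary coordinate and link that coordinate to the desired model. This encoding idea is used by Burla and Livni [13].

**Theorem 5 (Lower Bounds for Averaged ERMs).** Let $n,K,d,B$ be positive integers, and let $\mathcal W$ be the unit ball of $\mathbb R^d$.

(i) There are a problem satisfying Assumption 1 and deterministic ERMs $\mathcal A_1,\dots,\mathcal A_K$, each taking at most $2^B$ values, for which

$$\min\{\mathcal E,K\Delta\}\ge c\left(\frac1{\sqrt n}+\Phi(\min\{d,KB\})\right).$$

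(ii) There is a problem satisfying Assumption 1 in which the empirical risk minimizer is almost surely unique, and the average of these minimizers has

$$\mathcal E\ge c\left(\frac1{\sqrt n}+\Phi(d)\right).$$

*Proof.* It suffices to give a separate example for each of the two summands, and to use the example for the larger one.

*The term $1/\sqrt n$.* Let $\ell(w,z)=z\langle e_1,w\rangle$ and $Z=\mu+U$, where $U$ is uniform on $[-1/2,1/2]$ and $\mu=1/(8\sqrt n)$. Write $\bar U$ for a node's sample mean of $U$. The minimizer is $-\operatorname{sign}(\mu+\bar U)e_1$. It is almost surely unique and takes two values.

We have $\mu^2=\frac3{16}\mathbb E\bar U^2$ and $\mathbb E\bar U^4\le3(\mathbb E\bar U^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|\bar U|>\mu)\ge(13/16)^2/3>1/5$. By symmetry of $\bar U$,

$$\mathcal E=\mu\,\mathbb P(|\bar U|>\mu),\qquad K\Delta=\mathbb E\big[|\bar U|\mathbf 1\{|\bar U|>\mu\}\big].$$

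Both are at least $1/(40\sqrt n)$. This example serves for both parts.

*The term $\Phi$ in (i).* Put $J_0=\min\{d,KB\}$. If $J_0<8K$, then $\Phi(J_0)\le8/n$ and the previous example suffices. Otherwise set

$$s=\min\{\lfloor J_0/(8K)\rfloor,n\},\qquad q=s/(2n)\le1/2.$$

Choose a set $\mathcal U$ of $2^s$ unit vectors in $\mathbb R^{6s}$ with pairwise inner products at most $1/2$. It can be built greedily from normalized sign vectors. Indeed, by Hoeffding's inequality each choice excludes a fraction at most $e^{-6s/8}<2^{-s}$ of them.

Use $K(6s+1)\le d-1$ coordinates of $w$ to form blocks $(t_j,x_j)\in\mathbb R\times\mathbb R^{6s}$, for $1\le j\le K$. A sample consists of independent Bernoulli$(q)$ bits $z_{j,u}$, one for each block $j$ and each $u\in\mathcal U$. Define

$$\psi_j(w,z)=\max_{u\in\mathcal U}\ z_{j,u}\big(\langle u,x_j\rangle-t_j/2\big)_+,\qquad\ell(w,z)=\frac12\Big(\sum_{j=1}^K\psi_j(w,z)^2\Big)^{1/2}.$$

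Each $\psi_j$ is nonnegative, convex, and $(\sqrt5/2)$-Lipschitz in its own block. Hence $\ell$ is convex and $(\sqrt5/4)$-Lipschitz, and $L^*=L(0)=0$.

Let $w_{j,u}$ equal $(1/2,u/2)$ in block $j$ and zero elsewhere. The separation of $\mathcal U$ gives

$$\psi_j(\alpha w_{j,u},z)=\alpha z_{j,u}/4\qquad(\alpha\ge0).\tag{13}$$

Node $k$ looks for the first $u\in\mathcal U$ whose bit $z_{k,u}$ is zero in all of its samples. If it finds one, we say that it succeeds, and it outputs $w_{k,u}$. Otherwise it outputs $0$. Its empirical risk is zero in both cases, so it is an ERM. It has at most $2^s+1\le2^B$ outputs.

Since $(1-q)^n\ge4^{-qn}=2^{-s}$, a node fails with probability at most $(1-2^{-s})^{2^s}\le1/e$. Let $p$ be $q$ times the success probability, and put $\nu=Kp$. Then

$$\nu\ge\frac{Ks}{4n}\ge\frac1{64}\min\{J_0/n,K\}.\tag{14}$$

By (13), $8K\ell(\widehat W,z)$ is the square root of the number of successful nodes whose chosen bit equals one in $z$. For a fresh sample, this number is distributed as $Y_K\sim\operatorname{Bin}(K,p)$. For a training sample, the node holding it contributes zero and the other nodes are independent of it. The number is then distributed as $Y_{K-1}\sim\operatorname{Bin}(K-1,p)$.

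Hölder's inequality gives

$$8K\mathcal E=\mathbb E\sqrt{Y_K}\ge\frac{(\mathbb EY_K)^{3/2}}{(\mathbb EY_K^2)^{1/2}}\ge\frac\nu{\sqrt{1+\nu}}.\tag{15}$$

Using $\sqrt{y+1}-\sqrt y\ge1/(2\sqrt{y+1})$ and Jensen's inequality, we also obtain

$$8K\Delta=p\,\mathbb E\big[\sqrt{Y_{K-1}+1}-\sqrt{Y_{K-1}}\big]\ge\frac{\nu}{2K\sqrt{1+\nu}}.$$

By (14),

$$\frac\nu{\sqrt{1+\nu}}\ge\frac{\min\{\nu,\sqrt\nu\}}{\sqrt2}\ge\frac{K\Phi(J_0)}{64\sqrt2}.$$

This proves (i).

*The term $\Phi$ in (ii).* Use the same construction with $J_0=d$. As before, we may assume $d\ge8K$. We first arrange for all nodes to use the same rule. Attach to every sample an independent uniform tag in $\mathbb Z/K\mathbb Z$. A node now searches the block indexed by the sum of its tags. The resulting ERM $\mathcal A(S)$ is deterministic and depends only on the multiset of samples.

Let $R$ be the number of nodes that are alone in their blocks. Then $\mathbb ER=K(1-1/K)^{K-1}\ge K/e$. Discarding all other blocks can only decrease the loss. Applying the calculation in (15) conditionally on the tags gives

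$$8K\mathcal E\ge\mathbb E\frac{Rp}{\sqrt{1+Rp}}\ge\frac\nu{e\sqrt{1+\nu}}.\tag{16}$$

It remains to force this rule. One coordinate is unused, so write a model as $(w,y)\in\mathbb R^{d-1}\times\mathbb R$. The sample space is finite. Assign to its points numbers $\xi(z)\in[0,1/2]$ that are linearly independent over $\mathbb Q$. Their sample mean $\bar\xi(S)$ then determines the multiset $S$. By interpolation, there is a polynomial curve $\kappa:\mathbb R\to\mathbb R^{d-1}$ with $\kappa(\bar\xi(S))=\mathcal A(S)$ for every $S$. Set

$$\tilde\ell((w,y),z)=\ell(w,z)+\zeta\big[(y-\xi(z))^2+\delta\|w-\kappa(y)\|^2\big].$$

The Hessian of the bracket has $w$-block $2\delta I$, with Schur complement

$$2-2\delta\langle w-\kappa(y),\kappa''(y)\rangle .$$

Fix $\delta>0$ small enough that this is positive throughout the unit ball. Then $\tilde\ell$ is convex there, and it is 1-Lipschitz for all sufficiently small $\zeta>0$.

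Up to an additive constant, its empirical risk is

$$L_S(w)+\zeta(y-\bar\xi(S))^2+\zeta\delta\|w-\kappa(y)\|^2.$$

All three terms are nonnegative. They vanish together exactly at $(\mathcal A(S),\bar\xi(S))$, which has squared norm at most $3/4$. This point is therefore the unique minimizer. As $\zeta\to0$, the perturbation tends to zero uniformly while the minimizers stay fixed. For small $\zeta$, the excess risk of their average is thus at least half the lower bound given by (16). This proves (ii). ∎

## IV. Communication Constraints and Sample Complexity

A model that takes at most $2^B$ values has $I(W_k;S_k)\le B\log2$. Theorems 3, 4, and 5(i) therefore give matching bounds.

**Corollary 1 (Communication Constraints).** Let $B\ge1$ be an integer and $d\ge KB$. Take suprema over all problems satisfying Assumption 1 and all local ERMs with at most $2^B$ values each. Then

$$\sup\mathcal E=\Theta\left(\frac1{\sqrt n}+\min\left\{\frac Bn,\sqrt{\frac B{nK}},\frac1{\sqrt K}\right\}\right),\qquad\sup\Delta=\Theta\left(\frac{\sup\mathcal E}K\right).$$

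For comparison, the Lipschitz bound of [1, Theorem 5] gives $\Delta\le2/K$ on this class. Corollary 1 identifies, up to constants, the largest improvement of that bound that convexity, exact local minimization, and a $B$-bit constraint together allow.

We can also ask how best to divide a fixed amount of data. Let $N(\varepsilon,d)$ be the smallest product $nK$ for which averaging exact local ERMs guarantees $\mathcal E\le\varepsilon$ on every problem satisfying Assumption 1.

**Corollary 2 (Sample Complexity).** For $0<\varepsilon\le1/2$, put

$$N_0=\frac1{\varepsilon^2}+\min\left\{\frac d\varepsilon,\ \frac{\sqrt d}{\varepsilon^2},\ \frac1{\varepsilon^4}\right\}.$$

Then $cN_0\le N(\varepsilon,d)\le CN_0\log(1/\varepsilon)$.

*Proof.* By Theorem 5(ii), the guarantee requires $n\ge c/\varepsilon^2$ and $\Phi(d)\le C\varepsilon$. Depending on which term attains $\Phi(d)$, it follows that $nK$ is at least a constant times $d/\varepsilon$, $\sqrt{dn}/\varepsilon$, or $n/\varepsilon^2$. This gives the lower bound.

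For the upper bound, take

$$n=\lceil C_1/\varepsilon^2\rceil,\qquad K=\big\lceil C_1\log(1/\varepsilon)\min\{d\varepsilon,\sqrt d,\varepsilon^{-2}\}\big\rceil$$

with $C_1$ a sufficiently large universal constant. If one of the first two terms attains the minimum, apply Theorem 2, noting that $\log(3K)=O(\log(C_1/\varepsilon))$. Otherwise apply Lemma 3. ∎

ERM on pooled data needs order $d/\varepsilon+1/\varepsilon^2$ samples in the worst case [11], [12]. Up to the logarithmic factor, splitting and averaging thus improves on it precisely when $d\gg\varepsilon^{-2}$. Once $d\gg1/\varepsilon$, however, no split into equal parts reaches the $O(\varepsilon^{-2})$ sample complexity of regularized ERM [10].

Two questions remain open here. One is whether the factor $\log(3K)$ in Theorem 2 is needed. The other concerns the generalization error when the dimension is bounded but communication is unrestricted. Theorem 5(i) with large $B$ gives a lower bound of order $(n^{-1/2}+\Phi(d))/K$. Theorem 4 matches it for $d\ge nK$, but we have not proved a matching upper bound for all smaller $d$.
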